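\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tM}{\widetilde M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Pk}{\mathsf P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lap}{Lap}

\title{Student's $t$-distribution as the stationary law of\\ high-dimensional stochastic gradient descent}
\author{Claude}
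\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments and diffusion models suggest that parameters trained by stochastic gradient descent (SGD) follow a $t$-distribution. We prove this for the discrete algorithm itself, in online least squares with $d$ parameters, fixed batch size and Gaussian label noise. The features must be well conditioned and concentrated, but may be anisotropic, non-Gaussian or discrete. The joint stationary law of all $d$ parameters is within total variation distance $O(d^{-c})$ of an isotropic multivariate $t$-distribution, whose degrees of freedom $\nu$ are given by an explicit formula. The bound is uniform over all learning rates with $\nu$ bounded away from zero, including those for which the variance or the mean is infinite. We also prove that $\nu$ is the tail-index of SGD to leading order, as long as it is below a constant multiple of $d$. The tail-index of homogenized SGD can differ from it by a factor of order $d$.
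\end{abstract}

\section{Introduction}
With a constant learning rate, the iterates of SGD settle into a stationary distribution, and this distribution can have power-law tails even when the data are Gaussian. G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{GSZ} and Hodgkinson and Mahoney \cite{HM} explained this through Kesten's theory of affine recursions \cite{Kesten}, and Damek and Mentemeier \cite{DM} completed and extended the analysis. In this theory the tail-index is the root of an equation involving long products of random matrices. For rotation-invariant data the equation reduces to an expectation over a single step. For other data it is not explicit, and in neither case does it describe the body of the distribution.

Jiao and Keller-Ressel \cite{JKR} obtained explicit bounds by passing to homogenized SGD (hSGD), the diffusion model of \cite{PPAP,Mori}, and comparing it with Pearson diffusions. On this basis, and from numerical fits, they proposed that parameters under SGD should be modelled by $t$-distributions instead of $\alpha$-stable ones. Their work raises two questions about the algorithm itself. Is its stationary law a $t$-distribution? If so, with how many degrees of freedom? We answer both for well-conditioned least squares in high dimension.

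Other derivations of $t$-type laws for SGD also concern diffusion models, in one dimension or with simplified noise \cite{Mori,ZLU}. The scalar mechanism is classical: weak multiplicative noise produces an inverse gamma law \cite{Dufresne}, and a Gaussian with inverse gamma variance is $t$-distributed, as in Nelson's limit of GARCH models \cite{Nelson}. A matrix version with rotation-invariant noise is studied in \cite{GBL}. The rigorous approximations of the stationary law of discrete SGD that we know of, such as \cite{Seo,LiWu}, concern small learning rates, where the law is close to Gaussian.

\subsection{Our contribution}
Let $a\in\R^d$ be the feature vector, $H=\E[aa^\top]$ the Hessian, $B$ the batch size, $\gamma$ the learning rate and $\gamma_2$ the classical threshold for mean-square stability. Set
\begin{equation}\label{eq:nu}
\nu=2+\frac{d\,(\tr H)^2}{3\Var(|a|^2)+2(B-1)\tr H^2}\Big(1-\frac{\gamma}{\gamma_2}\Big).
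\end{equation}
\begin{itemize}
\item The $d$-dimensional stationary law of SGD is close in total variation to an isotropic $t$-distribution with $\nu$ degrees of freedom (Theorem~\ref{thm:law}). This determines the approximate law of every statistic of the parameters.
\item The tail-index of SGD is $\nu$ to leading order for $0<\nu\le c_1d$ (Theorem~\ref{thm:index}). No invariance of the data is assumed, and the range is optimal up to the constant.
\item The tail-index of hSGD is not that of SGD, and it errs in both directions (Corollary~\ref{cor:hsgd}). In our setting the shape proposed in \cite{JKR} is correct, but its parameter has to be replaced by \eqref{eq:nu}.
\item For the proof we correct the $t$-distribution by polynomials of bounded degree, so that it becomes almost invariant over the whole relaxation time of SGD. This needs a spectral gap on polynomials only, and no density for the features.
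\end{itemize}

\section{Background}
\subsection{Least-squares risk minimization}
Labels are generated as $b=a\cdot x^*+\xi$, where $\xi\sim N(0,\tau^2)$ is independent of $a$ and $\tau>0$. The risk is $f(x)=\frac12\E(a\cdot x-b)^2$. We scale the features so that $\tr H=d$, and put
\[
\omega=3\Var(|a|^2)+2(B-1)\tr H^2 .
\]
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$-norm.

\begin{assumption}\label{ass}
For a constant $K\ge1$:
\begin{enumerate}
\item[(i)] $K^{-1}I\preceq H\preceq KI$;
\item[(ii)] $\|a^\top Ga-\tr(HG)\|_q\le K(\sqrt q\,\|G\|_F+q\|G\|)$ for all symmetric $G$ and $q\ge1$;
\item[(iii)] $\omega\ge d/K$.
\end{enumerate}
\end{assumption}

Condition (ii) is the Hanson--Wright inequality. Given (i), it holds if $H^{-1/2}a$ has independent centered sub-Gaussian coordinates \cite{RV}. It also holds for centered Lipschitz images of a standard Gaussian vector \cite{Adamczak}. Condition (iii) is automatic for $B\ge2$. For $B=1$ it excludes features of almost constant length.

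Assumption~\ref{ass} is in force throughout. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$, $B$ and on fixed bounds for degrees of polynomials or orders of moments. The dimension $d$ is large in terms of these. The assumption implies
\begin{equation}\label{eq:subg}
\omega\asymp d,\qquad \|a\cdot y\|_q\le C\sqrt q\,|y|\quad(q\ge1),\qquad \big\||a|^2\big\|_q\le Cd\quad(q\le 2d),
\end{equation}
with $C$ independent of $q$.

\subsection{Stochastic gradient descent}
As in \cite{GSZ,DM}, each step uses a fresh batch. Let $A_n\in\R^{B\times d}$ contain its features and $\xi_n\in\R^B$ its label noise. With $\kappa=\gamma/B$, the error $X_n=x_n-x^*$ satisfies
\begin{equation}\tag{SGD}\label{sgd}
X_n=M_nX_{n-1}+\kappa A_n^\top\xi_n,\qquad M_n=I-\kappa A_n^\top A_n .
\end{equation}
We write $\Pk$ for the transition kernel and $\Pi_n=M_n\cdots M_1$, and drop the index for a generic step. With $\hat H=A^\top A/B$, the mean-square stability threshold is given by (cf.\ \cite{MM})
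\begin{equation}\label{eq:g2}
\frac2{\gamma_2}=\max_{G=G^\top\ne0}\frac{\E\tr(G\hat HG\hat H)}{\tr(GHG)} .
\end{equation}
We take \eqref{eq:g2} as its definition. The following notation is used throughout:
\begin{equation}\label{eq:par}
\kappa_2=\frac{\gamma_2}B,\qquad w=\frac{\gamma}{\gamma_2},\qquad \varepsilon=1-w,\qquad
\Lambda=\frac{d^3}{\omega}\asymp d^2,\qquad \sigma^2=\frac{16B}{\Lambda d}\asymp d^{-3}.
\end{equation}
Thus \eqref{eq:nu} reads $\nu=2+\Lambda\varepsilon$.

\subsection{Heavy-tailed distributions}
\begin{definition}[as in \cite{JKR}]
The \emph{tail-index} of a random vector $X$ is $\sup\{p\ge0:\E|X|^p<\infty\}$. The \emph{asymptotic tail-index} of \eqref{sgd}, started at a deterministic point, is
\[
\eta=\sup\{p\ge0:\ \limsup_{n\to\infty}\E|X_n|^p<\infty\}.
\]
\end{definition}

\begin{definition}
For $\nu,\varsigma>0$, the \emph{multivariate $t$-distribution} $\St_d(\nu,\varsigma)$ has density proportional to $(1+|x|^2/\varsigma^2)^{-(d+\nu)/2}$ on $\R^d$.
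\end{definition}
This is the law of $\varsigma\zeta/\sqrt U$ for independent $\zeta\sim N(0,I)$ and $U\sim\chi^2_\nu$. Its tail-index is $\nu$. For a signed measure $\mu$, we write $\|\mu\|_\TV$ for the total mass of $|\mu|$.

\subsection{Harmonic polynomials}\label{sec:fock}
We give real polynomials in $z\in\R^d$ the Bargmann--Fischer inner product, with norm
\[
\Big\|\sum_\alpha c_\alpha z^\alpha\Big\|_*^2=\sum_\alpha\alpha!\,c_\alpha^2 .
\]
In degree $k$ this is $\sqrt{k!}$ times the Euclidean norm of the symmetric coefficient tensor. We use the following standard facts \cite{Bargmann}, \cite[Ch.~IV.2]{SW}, always for polynomials of bounded degree.
\begin{enumerate}
\item[(F1)] By the tensor description, $\|pq\|_*\lesssim\|p\|_*\|q\|_*$ and $\sum_{i_1,\dots,i_j}\|\partial_{i_1}\cdots\partial_{i_j}p\|_*^2\lesssim\|p\|_*^2$, and $|p(z)|\lesssim\|p\|_*$ for $|z|\le2$. For a matrix $G$ we have $\|z^\top Gz\|_*\lesssim\|G\|_F$ and $\|p\circ G\|_*\le(1+\|G\|)^{\deg p}\|p\|_*$. If $\|G\|\le2$, then $\|p\circ G-p\|_*\lesssim\|G-I\|\,\|p\|_*$.
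\item[(F2)] Multiplication by $z_i$ is adjoint to $\partial_i$, so multiplication by $|z|^2$ is adjoint to the Laplacian $\Lap$. The map $p\mapsto p\circ G$ is adjoint to $p\mapsto p\circ G^\top$. Also $\||z|^2p\|_*\asymp\sqrt d\,\|p\|_*$.
\item[(F3)] Every $p$ is an orthogonal sum $h+|z|^2p'$ with $\Lap h=0$. We call $h$ its \emph{harmonic part}. By iteration, $p$ is an orthogonal sum of terms $|z|^{2j}h$ with $h$ homogeneous and harmonic. On harmonics of a given degree, multiplication by $|z|^{2j}$ is a multiple of an isometry.
\item[(F4)] Let $\bar p$ be the mean of $p$ over the unit sphere. If $p$ is homogeneous of even degree $k$, its radial term in (F3) is $\bar p\,|z|^k$, so $|\bar p|\lesssim d^{-k/4}\|p\|_*$. If $h$ is harmonic and homogeneous of degree $l$, then $\|h\|_*^2=\E h(\zeta)^2\ge d^l\,\overline{h^2}$.
\item[(F5)] If $p$ is even, then $p(z)e^{-|z|^2/2}$ is the Fourier transform of a signed measure with total variation at most $\|p\|_*$. Indeed, its density with respect to $N(0,I)$ is a combination of Hermite polynomials with $L^2$-norm $\|p\|_*$.
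\end{enumerate}

\section{Theoretical results}
\subsection{Comparison to the $t$-distribution}

\begin{theorem}\label{thm:law}
There is an absolute constant $c_*>0$ with the following property. For every $\nu_0>0$ there are $C,d_0$, depending only on $K,B,\nu_0$, such that for $d\ge d_0$ and every learning rate $\gamma>0$ with $\nu\ge\nu_0$, the recursion \eqref{sgd} has a unique stationary law $\pi$, and
\[
\big\|\pi-\St_d(\nu,\varsigma)\big\|_\TV\le Cd^{-c_*},\qquad\text{where}\quad \varsigma^2=\frac{\gamma\tau^2\Lambda}{2B}.
\]
For $\nu_0\le\nu\le d$, the bound can be replaced by $Cd^{-1/4}\log d$.
\end{theorem}

Total variation does not control moments, so the identification of the tail-index is a separate statement. Write $\nu_+=\max(\nu,0)$.

\begin{theorem}\label{thm:index}
There are $c_1,C,d_0>0$, depending only on $K,B$, such that for $d\ge d_0$ and every $\gamma>0$,
\[
|\eta-\nu_+|\le Cd^{-1/5}(1+\nu_+)\quad\text{if }\nu\le c_1d,\qquad\qquad
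\eta\ge c_1d/2\quad\text{if }\nu>c_1d .
\]
The same bounds hold for the tail-index of any stationary law.
\end{theorem}

In particular, for large $d$, Theorem~\ref{thm:law} covers every learning rate at which the moment of order $2\nu_0$ stays bounded.

The reason for both results is as follows. Near $\gamma_2$ we have $\kappa AA^\top\approx2I$, so $M$ is almost the reflection that reverses the span of the batch. Such reflections randomize the direction of $X_n$ in about $d$ steps, whatever $H$ is. The length changes only through the deviation of $M$ from a reflection, and needs about $d^3$ steps to do so. It therefore behaves like a scalar recursion with weak multiplicative noise.

\subsection{One step of SGD}
The lemmas of this subsection are proved in Supplement~\ref{sm:lemmas}. The first one provides a quadratic form whose mean is conserved at the threshold.

\begin{lemma}\label{lem:S}
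We have $d+\frac1{3K}\le 2/\kappa_2\le d+C$. There is a symmetric matrix $S$, independent of $\gamma$, such that $\|S-I\|_F\lesssim d^{-1/2}$ and
\[
\E[MSM]-S=-\gamma\varepsilon\,(HS+SH).
\]
\end{lemma}

We change coordinates accordingly and set
\[
\tM=S^{1/2}MS^{-1/2},\qquad \Delta=\tM^\top\tM-I,\qquad W=\kappa S^{-1/2}A^\top AS^{-1/2},\qquad \Delta^\circ=\Delta+2\varepsilon W .
\]
Since $HS+SH=2H+O(d^{-1/2})$ in operator norm, Lemma~\ref{lem:S} gives
\begin{equation}\label{eq:drift}
\E\Delta=-\gamma\varepsilon H'\quad\text{with}\quad cI\preceq H'\preceq CI,\qquad \tr\E\Delta=-2\gamma\varepsilon d .
\end{equation}
For a deterministic unit vector $z_0$ we write $z_n=\tM_n\cdots\tM_1z_0=S^{1/2}\Pi_nS^{-1/2}z_0$.

\begin{definition}
A random vector $\beta$ is \emph{tame} if $\|\beta\cdot y\|_q\lesssim|y|$ for each fixed $q$ and all deterministic $y$. A random matrix has \emph{order} $\vartheta$ if it equals $\frac\vartheta d\sum_l\beta_l\beta_l'^\top$ for a bounded number of tame vectors, which may depend on each other.
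\end{definition}

A tame vector has length $O(\sqrt d)$ in every $L^q$. It stays tame when multiplied by a random scalar with bounded moments. Hence orders multiply under matrix products, and multiplication by a deterministic matrix $G$ multiplies the order by $\|G\|$. If $Z$ has order $\vartheta$, then $\|Z\|_F=O(\vartheta)$ and $\theta^\top Z\theta=O(\vartheta/d)$ in every $L^q$, for each deterministic unit vector $\theta$.

\begin{lemma}\label{lem:step}
Let $w\le2$.
\begin{enumerate}
\item[(a)] The matrices $M-I$, $\tM-I$ and $W$ have order $w$, and $\Delta^\circ$ has order $wd^{-1/2}$. Moreover,
\[
\|\E\Delta^\circ\|_F\lesssim w|\varepsilon|d^{-3/2},\qquad \|\E W\|_F\lesssim wd^{-1/2},\qquad \tr\E W=\gamma(d+O(1)).
\]
\item[(b)] If $|\varepsilon|,|\vartheta|\le d^{-3/4}$, the spherical mean of $\E(z^\top(\Delta+\vartheta W)z)^2$ is $\sigma^2+O(d^{-13/4})$.
\item[(c)] There is $c_0>0$ such that, uniformly for $|\nu|\le d$, $0<s\le c_0d$ and $|\theta|=1$,
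\[
\E|\tM\theta|^{2s}=1+s\,\E[\theta^\top\Delta\theta]+\tfrac{s(s-1)}2\,\E(\theta^\top\Delta\theta)^2+O\big((1+s)^3d^{-9/2}\big).
\]
In the same range, for all $n$,
\begin{equation}\label{eq:crude}
\big|\log\E|z_n|^{2s}\big|\lesssim n(1+s)(1+s+|\nu|)\,d^{-3}.
\end{equation}
\end{enumerate}
\end{lemma}

Different batches are almost orthogonal, so averaging over the batch makes polynomials much smaller. The next lemma quantifies this.

\begin{lemma}\label{lem:avg}
Let $G-I$ have order $1$ and let $Z$ have order $\vartheta$. Then
\begin{align*}
\big\|\E[(z^\top Zz)\,p(Gz)]\big\|_*&\lesssim\big(\|\E Z\|_F+\vartheta d^{-5/4}\big)\|p\|_*,\\
\big\|\E[(z^\top Zz)^jp(Gz)]\big\|_*&\lesssim\vartheta^jd^{-j/2}\|p\|_*\qquad(j\ge2\text{ fixed}).
\end{align*}
\end{lemma}

Put $P_Gp(z)=\E\,p(Gz)$. For harmonic $h$, let $L_Gh$ be the harmonic part of $P_Gh-h$. Both operators preserve the degree of homogeneity.

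\begin{lemma}\label{lem:gap}
Let $|\varepsilon|\le d^{-3/4}$ and $G\in\{M,\tM\}$. For every $p$ and every harmonic $h$:
\begin{enumerate}
\item[(a)] $\|P_G(|z|^2p)-|z|^2P_Gp\|_*\lesssim d^{-5/4}\|p\|_*$ and $\|P_Gh-h-L_Gh\|_*\lesssim d^{-7/4}\|h\|_*$;
\item[(b)] if $h(0)=0$, then $-\langle h,L_Gh\rangle\asymp d^{-1}\|h\|_*^2$.
\end{enumerate}
\end{lemma}

This spectral gap implies that the direction of $z_n$ equidistributes quickly from any starting point.

\begin{lemma}\label{lem:equi}
Let $|\nu|\le d$. There is $n_0\lesssim d\log d$ such that for every homogeneous quartic $r$ and every unit vector $z_0$,
\[
\E\big(r(z_{n_0})-\bar r\,|z_{n_0}|^4\big)^2\lesssim d^{-5/2}\|r\|_*^2 .
\]
\end{lemma}

\subsection{The asymptotic tail-index}

\begin{proposition}\label{prop:mom}
There is $c_1>0$ such that, uniformly for $|\nu|\le c_1d$, $d^{-1}\le s\le c_1d$, $|z_0|=1$ and $n\ge n_0$,
\[
\frac{\E|z_{n+1}|^{2s}}{\E|z_n|^{2s}}=1+\frac{s\sigma^2}4\Big[2s-\nu+O\big(d^{-1/5}(1+s+|\nu|)\big)\Big].
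\]
\end{proposition}

\begin{proof}
Let $\theta_n=z_n/|z_n|$, defined arbitrarily if $z_n=0$. Consider the quartics
\[
m(z)=|z|^2\,z^\top(\E\Delta)z,\qquad v(z)=\E(z^\top\Delta z)^2,
\]
and set $\rho_m=|\varepsilon|/d$ and $\rho_v=d^{-3}$. Here $\Delta$ has order $d^{-1/2}$. By \eqref{eq:drift} and Lemma~\ref{lem:avg}, each $r\in\{m,v\}$ satisfies $\|r\|_*\lesssim d\rho_r$ and $\sup_{|\theta|=1}|r(\theta)|\lesssim\rho_r$.

If $c_1$ is small enough, \eqref{eq:crude} gives
\begin{equation}\label{eq:burn}
\E|z_{n_0}|^{4s}\le d^{1/50},\qquad \E|z_{n_0}|^{2s}\ge d^{-1/50}.
\end{equation}
Applied to the second and fourth moments, it also gives $\E(|z_{n_0}|^2-1)^2\lesssim d^{-1}\log d$. So the event $\{|z_{n_0}|<1/2\}$ has probability $O(d^{-1}\log d)$. On its complement,
\[
|r(\theta_{n_0})-\bar r|\le16\,\big|r(z_{n_0})-\bar r|z_{n_0}|^4\big| .
\]
The Cauchy--Schwarz inequality, Lemma~\ref{lem:equi} and \eqref{eq:burn} now yield
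\[
\E\big[|z_{n_0}|^{2s}\,|r(\theta_{n_0})-\bar r|\big]\lesssim d^{1/100-1/4}\rho_r\le d^{-1/5}\rho_r\,\E|z_{n_0}|^{2s}.
\]
This is uniform in $z_0$. By homogeneity and the Markov property at time $n-n_0$, the inequality between the outer terms holds with $n_0$ replaced by any $n\ge n_0$.

Apply Lemma~\ref{lem:step}(c) conditionally on $z_n$. The ratio in the statement equals
\[
1+s\bar m+\tfrac{s(s-1)}2\bar v+O\Big(d^{-1/5}\big(s\rho_m+s(1+s)\rho_v\big)+(1+s)^3d^{-9/2}\Big).
\]
We have $\bar m=-2\gamma\varepsilon=-\frac14\sigma^2(\nu-2)(1+O(1/d))$ by \eqref{eq:drift}, and $\bar v=\sigma^2+O(d^{-13/4})$ by Lemma~\ref{lem:step}(b). Finally, $\rho_m\lesssim(1+|\nu|)d^{-3}$, and $(1+s)^3d^{-9/2}\lesssim s(1+s)d^{-7/2}$ in the given range of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Call $p>0$ \emph{contracting} if $\E|\Pi_nx|^p$ decays geometrically, and \emph{expanding} if it grows geometrically, in both cases uniformly over unit vectors $x$.

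If $p$ is contracting, then $\E\|\Pi_n\|^p$ decays geometrically. Hence $\sup_n\E|X_n|^p<\infty$. Moreover, the series
\begin{equation}\label{eq:series}
\sum_{k\ge1}M_1\cdots M_{k-1}\,\kappa A_k^\top\xi_k
\end{equation}
converges in $L^p$, and its law is the unique stationary law.

For the converse, note that $X_n$ is the sum of $V_n=M_n\cdots M_2\,\kappa A_1^\top\xi_1$ and a term not involving $\xi_1$. Since $\xi_1$ is symmetric and $\max_\pm|y\pm V_n|\ge|V_n|$ for all $y$,
\begin{equation}\label{eq:sym}
\E|X_n|^p\ge\tfrac12\E|V_n|^p
\end{equation}
for any initial law. So if $p$ is expanding, then $\eta\le p$ and no stationary law has a finite $p$-th moment. We now distinguish four ranges.

\emph{Case $|\nu|\le c_1d$.} For a large constant $C$, Proposition~\ref{prop:mom} shows that $\nu_++Cd^{-1/5}(1+\nu_+)$ is expanding. It also shows that $\nu_+-Cd^{-1/5}(1+\nu_+)$ is contracting if this number is at least $2/d$. Otherwise the lower bound is trivial after increasing $C$.

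\emph{Case $\nu>c_1d$.} Let $\gamma'>\gamma$ be the learning rate for which $\nu=c_1d$, with matrices $M_k'$ and products $\Pi'_n$. Then $p=c_1d/2\ge1$ is contracting at $\gamma'$, so $(\E\|\Pi_n'\|^p)^{1/p}\le C_d\,\varrho^n$ for some $\varrho<1$. With $\alpha=\gamma/\gamma'$ we have $M_k=(1-\alpha)I+\alpha M_k'$. Expanding the product and using Minkowski's inequality gives $(\E\|\Pi_n\|^p)^{1/p}\le C_d(1-\alpha+\alpha\varrho)^n$. Thus $p$ is contracting at $\gamma$.

\emph{Case $\nu<-c_1d$ and $w\le2$.} Here $-\varepsilon\gtrsim1/d$. For a unit vector $\theta$, the variable $\delta=\theta^\top\Delta\theta\ge-1$ satisfies $\E\delta\gtrsim|\varepsilon|/d$ and $\E\delta^2\lesssim d^{-3}+\varepsilon^2d^{-2}$. For $0<s<1$,
\[
(1+\delta)^s\ge\frac{1+\delta}{1+(1-s)\delta}\ge1+s\delta-\delta^2 .
\]
With $s=d^{-1/4}$ we obtain $\inf_\theta\E|\tM\theta|^{2s}>1$, so $2d^{-1/4}$ is expanding.

\emph{Case $w>2$.} The entries of $AA^\top-dI$ are $O(\sqrt d)$ in every $L^q$. So $\kappa AA^\top\succeq3I$ outside an event of probability $O(d^{-2})$, and then
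\[
|M\theta|^2=1+\kappa(A\theta)^\top(\kappa AA^\top-2I)A\theta\ge1+\min(|A\theta|^2,1)/d .
\]
By \eqref{eq:subg} and the Paley--Zygmund inequality, $\E\min(|A\theta|^2,1)\ge c$. With $s=d^{-1/4}$ this gives $\E|M\theta|^{2s}\ge1+cs/d-O(d^{-2})>1$. Again $2d^{-1/4}$ is expanding.
\end{proof}

\subsection{The stationary distribution}
In this subsection $\nu\ge\nu_0$, and constants may depend on $\nu_0$. We may assume $\nu_0\le1$ and, after rescaling $X_n$, that $\kappa\tau^2=1$. Then $\varsigma^2=\Lambda/2$. The preceding proof provides a contracting exponent, so $\pi$ exists and is unique.

Let $\varpi$ be the law of $\varsigma S^{1/2}\zeta/\sqrt U$. By Pinsker's inequality,
\begin{equation}\label{eq:iso}
\|\varpi-\St_d(\nu,\varsigma)\|_\TV\le\|N(0,S)-N(0,I)\|_\TV\lesssim\|S-I\|_F\lesssim d^{-1/2}.
\end{equation}
The following bound on the relaxation time is proved in Supplement~\ref{sm:mix}.

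\begin{lemma}\label{lem:mix}
There is $n_1\lesssim d^3\log d/(w\nu)$ such that $\|\varpi\Pk^{n_1}-\pi\|_\TV\lesssim1/d$.
\end{lemma}

It remains to show that $\varpi$ hardly moves in $n_1$ steps. For bounded $\nu$ this requires an error well below $d^{-3}$ per step, whereas the direct estimate gives only $d^{-2}$. We remove the difference by adding two correction terms, in the spirit of the perturbed test function method \cite{PSV}.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1: a class of signed measures.} For $u>0$ and $y\in\R^d$, put
\[
t=\frac{u-\nu}{\sqrt\nu},\qquad z=\Big(\frac{\Lambda}{2u}\Big)^{1/2}S^{1/2}y .
\]
Consider polynomials $F(t,z)$ of bounded degree that are even in $z$, with norm $\|F\|_*=\sup_{0\le t\le1}\|F(t,\cdot)\|_*$. Interpolation in $t$ gives $\|\partial_tF\|_*\lesssim\|F\|_*$ and $\|F(t,\cdot)\|_*\lesssim(1+|t|)^{\deg F}\|F\|_*$ for all real $t$. Let $\mu[F]$ be the signed measure with Fourier transform
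\[
y\longmapsto\int F(t,z)\,e^{-|z|^2/2}\,\chi^2_\nu(du).
\]
Under $\chi^2_\nu$, each moment of $t$ is bounded uniformly in $\nu\ge\nu_0$. So (F5) gives $\|\mu[F]\|_\TV\lesssim\|F\|_*$. Note that $\mu[1]=\varpi$.

Given $A$, one step of \eqref{sgd} maps a Fourier transform $\varphi(y)$ to $\varphi(My)e^{-\kappa|Ay|^2/2}$. It therefore maps $F(t,z)e^{-|z|^2/2}$ to
\begin{equation}\label{eq:image}
F(t,\tM z)\,e^{-z^\top\Delta_uz/2}\,e^{-|z|^2/2},\qquad
\Delta_u=\Delta+\frac{2u}\Lambda W=\Delta^\circ+\frac{2(u-\nu+2)}\Lambda W .
\end{equation}
Since $\nu\lesssim d^2$ and $|\varepsilon|\lesssim\nu/d^2$, Lemma~\ref{lem:step}(a) shows that
\begin{equation}\label{eq:Du}
\Delta_u\text{ has order }(1+|t|)\,wd^{-1/2},\qquad \|\E\Delta_u\|_F\lesssim(1+|t|)\,w\sqrt\nu\,d^{-5/2}.
\end{equation}
Define
\[
\cK_jF=\frac1{j!}\E\Big[\big(-\tfrac12z^\top\Delta_uz\big)^jF(t,\tM z)\Big],\qquad \cK F=\sum_{j=0}^7\cK_jF-F .
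\]
These are again polynomials of bounded degree, even in $z$. We claim that
\begin{equation}\label{eq:taylor}
\big\|\mu[F]\Pk-\mu[F]-\mu[\cK F]\big\|_\TV\lesssim w^8d^{-4}\|F\|_* .
\end{equation}

To see this, fix $u$ and $A$, and expand the factor $e^{-z^\top\Delta_uz/2}$ in \eqref{eq:image} to order $7$. If $\|\Delta_u\|_F\le1/2$, the integral form of the remainder is a mixture, of bounded total weight, of the functions
\[
F(t,\tM z)\,(z^\top\Delta_uz)^8\,e^{-z^\top(I+\alpha\Delta_u)z/2},\qquad0\le\alpha\le1 .
\]
Here $I+\alpha\Delta_u\succeq I/2$. By (F1) and (F5), the corresponding measure has total variation at most
\[
C(1+\|\tM\|)^{\deg F}\,\|\Delta_u\|_F^8\,\|F(t,\cdot)\|_* .
\]
If $\|\Delta_u\|_F>1/2$, the same bound holds separately for each Taylor term, by (F5), and for \eqref{eq:image} itself, because a Markov kernel does not increase total variation. Averaging over $A$ and $u$ proves \eqref{eq:taylor}.

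Lemma~\ref{lem:avg} and \eqref{eq:Du} give
\begin{equation}\label{eq:Kj}
\begin{gathered}
\|\cK_11\|_*\lesssim w\sqrt\nu\,d^{-5/2},\qquad \|\cK_1F\|_*\lesssim w\big(\sqrt\nu\,d^{-5/2}+d^{-7/4}\big)\|F\|_*,\\
\|\cK_jF\|_*\lesssim(w/d)^j\|F\|_*\qquad(2\le j\le7).
\end{gathered}
\end{equation}

\emph{Step 2: large $\nu$.} By \eqref{eq:taylor} and \eqref{eq:Kj}, $\|\varpi\Pk-\varpi\|_\TV\lesssim w\sqrt\nu\,d^{-5/2}+w^2d^{-2}$. Summing over $n_1$ steps and using Lemma~\ref{lem:mix}, we get
\begin{equation}\label{eq:large}
\|\varpi-\pi\|_\TV\lesssim\sqrt{d/\nu}\,\log d\qquad(\nu\ge d).
\end{equation}
From now on let $\nu\le d^{6/5}$, so that $|\varepsilon|\le d^{-3/4}$ and $w\asymp1$. We write $\prec$ for an inequality up to a factor $C(1+\nu/d)^{C'}$, where the exponent $C'$ is absolute.

\emph{Step 3: integration by parts.} Fix $y$. As $z$ is proportional to $u^{-1/2}$,
\[
\frac{d}{du}\Big[u^{\nu/2}e^{-u/2}F(t,z)e^{-|z|^2/2}\Big]=\tfrac12u^{\nu/2-1}e^{-u/2}\big(|z|^2F-DF\big)e^{-|z|^2/2},
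\]
where
\[
DF=\sqrt\nu\,tF-2(\sqrt\nu+t)\,\partial_tF+z\cdot\nabla_zF .
\]
The bracket on the left tends to zero as $u\to0$ and as $u\to\infty$. Therefore
\[
\mu[|z|^2F]=\mu[DF],\qquad \|DF\|_*\lesssim\sqrt\nu\,\|F\|_* .
\]

This allows us to replace any $F$ by a polynomial that is harmonic in $z$. Write $F=h+|z|^2F'$ as in (F3), and define the linear map $\cR$ recursively by $\cR F=h+\cR(DF')$. The recursion stops because the degree in $z$ drops. By (F2), $\|DF'\|_*\lesssim\sqrt{\nu/d}\,\|F\|_*$. Induction on the degree gives
\[
\mu[\cR F]=\mu[F],\qquad\|\cR F\|_*\prec\|F\|_*,\qquad\|\cR F-h\|_*\prec\sqrt{\nu/d}\,\|F\|_* .
\]
Write $F_0=F(t,0)$ and $F_+=F-F_0$. The last estimate implies
\begin{equation}\label{eq:const}
\|(\cR F)_0\|_*\prec\sqrt{\nu/d}\,\|F\|_*\qquad\text{if }F_0=0 .
\end{equation}
Also, if $g$ is homogeneous and harmonic, then $\cR$ maps $\psi(t)|z|^{2j}g(z)$ to $\tilde\psi(t)g(z)$ with $\|\tilde\psi\|_*\lesssim\nu^{j/2}\|\psi\|_*$. In particular, $(\cR F)_0$ depends only on the radial terms of $F$.

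\emph{Step 4: the radial terms cancel.} The radial part of $\cK_11+\cK_21$ is $-\frac12m_u|z|^2+\frac18v_u|z|^4$, where $m_u=d^{-1}\tr\E\Delta_u$ and $v_u$ is the spherical mean of $\E(z^\top\Delta_uz)^2$. Let $0\le t\le1$. The second formula for $\Delta_u$ in \eqref{eq:image}, Lemma~\ref{lem:step}(a) and $\gamma=\frac{2B}d(1+O(d^{-3/4}))$ give
\[
m_u=\tfrac14\sigma^2(u-\nu+2)+O\big(\nu d^{-4}+\sqrt\nu\,d^{-15/4}\big).
\]
The first formula for $\Delta_u$ and Lemma~\ref{lem:step}(b) give $v_u=\sigma^2+O(d^{-13/4})$. The main part of the radial terms is therefore
\[
\frac{\sigma^2}8\Big(|z|^4-(u-\nu+2)|z|^2\Big)=\frac{\sigma^2}8\Big(|z|^2\cdot|z|^2-D|z|^2\Big),
\]
and $\cR$ maps it to zero. This cancellation is what selects the mixing law $\chi^2_\nu$, and hence the $t$-distribution.

The errors in $m_u$ and $v_u$ are multiplied by $O(\sqrt\nu)$ and $O(\nu)$ under $\cR$. The terms $\cK_j1$ with $j\ge3$ contribute $\prec\sqrt\nu\,d^{-7/2}$ to $(\cR\cK1)_0$, by \eqref{eq:Kj} and \eqref{eq:const}. Using \eqref{eq:Kj} once more for the full norm, we obtain
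\begin{equation}\label{eq:K1}
\|(\cR\cK1)_0\|_*\prec\nu d^{-13/4},\qquad\|\cR\cK1\|_*\prec d^{-2}.
\end{equation}

\emph{Step 5: two corrections.} Let $L=L_{\tM}$ act on the variable $z$. If $h$ is harmonic in $z$, then $\cK h-Lh$ vanishes at $z=0$. By Lemma~\ref{lem:gap}(a) and \eqref{eq:Kj}, its norm is $\prec d^{-7/4}\|h\|_*$. Setting $\cE h=\cR(\cK h-Lh)$ and using \eqref{eq:const}, we have
\begin{equation}\label{eq:E}
\cR\cK h=Lh+\cE h,\qquad\|\cE h\|_*\prec d^{-7/4}\|h\|_*,\qquad\|(\cE h)_0\|_*\prec\sqrt\nu\,d^{-9/4}\|h\|_* .
\end{equation}
By Lemma~\ref{lem:gap}(b), $L$ is invertible on harmonics without constant term, and its inverse has norm $O(d)$. Define
\[
h_1=-L^{-1}(\cR\cK1)_+,\qquad h_2=-L^{-1}(\cE h_1)_+,\qquad F=1+h_1+h_2 .
\]
All degrees are bounded by an absolute constant. By \eqref{eq:K1} and \eqref{eq:E}, we have $\|h_1\|_*\prec d^{-1}$ and $\|h_2\|_*\prec d^{-7/4}$. Moreover,
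\[
\cR\cK F=(\cR\cK1)_0+(\cE h_1)_0+\cE h_2,
\]
and the three terms have norms $\prec\nu d^{-13/4}$, $\prec\sqrt\nu\,d^{-13/4}$ and $\prec d^{-7/2}$. With \eqref{eq:taylor} it follows that
\[
\|\mu[F]\Pk-\mu[F]\|_\TV\prec\nu d^{-13/4}.
\]
Since $\Pk$ does not increase the total variation of signed measures, Lemma~\ref{lem:mix} gives
\begin{align}
\|\varpi-\pi\|_\TV&\le2\|\mu[h_1+h_2]\|_\TV+n_1\|\mu[F]\Pk-\mu[F]\|_\TV+\|\varpi\Pk^{n_1}-\pi\|_\TV\notag\\
&\lesssim(1+\nu/d)^{C'}d^{-1/4}\log d .\label{eq:small}
\end{align}
Let $c'=\min(1/5,1/(8C'))$. Use \eqref{eq:small} for $\nu\le d^{1+c'}$ and \eqref{eq:large} for $\nu>d^{1+c'}$. Together with \eqref{eq:iso}, this proves the theorem with $c_*=c'/3$. The bound for $\nu\le d$ follows from \eqref{eq:small} and \eqref{eq:iso}.
\end{proof}

\subsection{Discussion of theoretical results}
Total variation bounds pass to every function of the parameters. This gives the following consequence of Theorem~\ref{thm:law}.

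\begin{corollary}\label{cor:stat}
Let $X\sim\pi$ and $\nu\ge\nu_0$. Up to an error $Cd^{-c_*}$ in total variation:
\begin{enumerate}
\item[(i)] for each unit vector $q$, the variable $\sqrt\nu\,(q\cdot X)/\varsigma$ has the standard $t$-distribution with $\nu$ degrees of freedom;
\item[(ii)] the direction $X/|X|$ is uniform on the sphere and independent of $|X|$.
\end{enumerate}
If $d\to\infty$ with $\nu$ fixed, the rescaled excess risk $X^\top HX/(\varsigma^2d)$ converges in law to $1/U$, where $U\sim\chi^2_\nu$.
\end{corollary}

For the last statement we used $\zeta^\top H\zeta/d\to1$. Part (i) is the type of law fitted to repeated runs in \cite{JKR}. Among $t$-distributions, only the Cauchy law $\nu=1$ is stable. By (ii), the heavy tails come from one random scale shared by all parameters, so the histogram of the coordinates within a single run is approximately Gaussian.

We next compare with hSGD. For the risk $f$, it is the diffusion
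\begin{equation}\tag{hSGD}\label{hsgd}
dY_t=-\gamma HY_t\,dt+\gamma\sqrt{(Y_t^\top HY_t+\tau^2)/B}\;H^{1/2}\,d\mathsf W_t,
\end{equation}
where $\mathsf W$ is a $d$-dimensional Brownian motion. Let $\eta_{\rm h}$ be its asymptotic tail-index.

\begin{corollary}\label{cor:hsgd}
For large $d$ and all learning rates with $0\le\nu\le c_1d$, we have $2\le\eta_{\rm h}\le C$. Hence $\eta/\eta_{\rm h}\asymp d$ at $\nu=c_1d$. For fixed $\nu\in(0,2)$, SGD has infinite stationary variance while the variance of hSGD stays bounded.
\end{corollary}

\begin{proof}
Here $-O(d^{-2})\le\varepsilon\le O(d^{-1})$, so Lemma~\ref{lem:S} gives $0<2/\kappa-d\le C$. Let $p\ge2$ and $Q=y^\top Hy$. The generator of \eqref{hsgd} maps $|y|^p$ to
\[
p\gamma|y|^{p-2}\Big[-Q+\frac\kappa2(Q+\tau^2)\Big(d+(p-2)\frac Q{|y|^2}\Big)\Big].
\]
The coefficients are Lipschitz, so all moments are finite at finite times and we may take expectations in It\^o's formula. For $p=2$ the coefficient of $Q$ is negative, so $\E|Y_t|^2$ is bounded. For $p>2+K(2/\kappa-d)$, the expression is at least a positive multiple of $|y|^p$, so $\E|Y_t|^p$ grows exponentially. The remaining claims follow from Theorem~\ref{thm:index}.
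\end{proof}

The discrepancy has a simple source. For $B=1$,
\[
|Mx|^2-|x|^2=\gamma(a\cdot x)^2\,(\gamma|a|^2-2).
\]
The decrease due to the gradient and the increase due to the squared step carry the same random factor $(a\cdot x)^2$. At the threshold, their fluctuations almost cancel. In \eqref{hsgd} the increase is an It\^o drift, and only the means cancel. This does not conflict with the accuracy of hSGD over $O(d)$ steps \cite{PPAP}, since the tails form over much longer times.

The view of \cite{JKR} that a Brownian SDE can reproduce the heavy-tailed law of SGD remains valid. Indeed, $\St_d(\nu,\varsigma)$ is reversible for the isotropic Pearson-type diffusion
\[
dY_t=-Y_t\,dt+\sqrt{2(|Y_t|^2+\varsigma^2)/(d+\nu-2)}\;d\mathsf W_t .
\]

Finally, a restriction $\nu\lesssim d$ is needed in Theorem~\ref{thm:index}. Take Gaussian features, $w\ge1/2$, a unit vector $e$ and an even integer $p$. Since $\E M^{\otimes p}$ is symmetric,
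\[
\E(e^\top\Pi_{2n}e)^p\ge\big(\E(e^\top Me)^p\big)^{2n},\qquad \E(e^\top Me)^p\ge2^p\,\mathbb P(\kappa|Ae|^2\ge3)\ge2^pe^{-Cd}.
\]
By Jensen's inequality, $\E|V_{n+1}|^p$ in \eqref{eq:sym} is at least a positive multiple of $\E\|\Pi_n\|_F^p$. Hence $\eta\lesssim d$, although $\nu\asymp d^2$ at $w=1/2$.

\section{Examples}
\subsection{Explicit parameters}
\textit{Gaussian features.} Let $a\sim N(0,H)$, where $H$ has eigenvalues $\lambda_i$. Then $\gamma_2$ is the smallest positive root of
\[
\sum_{i=1}^d\frac{\gamma\lambda_i}{2B-(B+1)\gamma\lambda_i}=1;
\]
see \cite{FW} for $B=1$ and, for instance, \cite{Valeyre} for general $B$. Since $\Var(|a|^2)=2\tr H^2$,
\[
\nu=2+\frac{d}{2(B+2)}\,\frac{(\tr H)^2}{\tr H^2}\Big(1-\frac\gamma{\gamma_2}\Big).
\]
Given $\gamma/\gamma_2$, the spectrum enters only through the effective rank $(\tr H)^2/\tr H^2$. The largest eigenvalue, which governs the bounds of \cite{JKR}, plays no separate role.

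\textit{Independent coordinates.} If $H^{-1/2}a$ has independent centered sub-Gaussian coordinates with fourth moment $m_4$, then
\[
\omega=2(B+2)\tr H^2+3(m_4-3)\sum_iH_{ii}^2 .
\]
For random signs with $H=I$ and $B\ge2$, this gives $\Lambda=d^2/(2(B-1))$. Theorem~\ref{thm:law} applies although the features take finitely many values.

\subsection{A direct check}
For $a\sim N(0,I)$ and $B=1$, the tail-index solves $\E|Me_1|^\eta=1$ \cite{GSZ,DM}, so the constant in \eqref{eq:nu} can be checked by hand. Here $\gamma_2=2/(d+2)$ and $\nu=2+\varepsilon d^2/6$. For $\delta=|Me_1|^2-1$ one computes
\[
\E\delta=-2\gamma\varepsilon,\qquad \E\delta^2=3\gamma^2\big[(\gamma(d+4)-2)^2+2\gamma^2(d+4)\big].
\]
We have $\eta=4$ exactly when $2\E\delta+\E\delta^2=0$. This gives $\varepsilon=12d^{-2}(1+O(1/d))$, that is, $\nu=4+O(1/d)$.

\section{Conclusion}
For well-conditioned least squares in high dimension, the stationary law of SGD is approximately an isotropic $t$-distribution. A single number $\nu$ describes the passage from Gaussian behavior to infinite variance and then to the loss of all moments of fixed positive order. Tail-indices that are bounded and bounded away from zero occur only in a window of learning rates of relative width $O(d^{-2})$ around the mean-square threshold.

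Our proofs use fresh samples, Gaussian label noise, a fixed batch size and no regularization. They do not cover a fixed training set, or a Hessian with a dominant eigenvalue as in the experiments of \cite{JKR}. With a dominant eigenvalue the direction and the length of the iterates may evolve on the same time scale, and the accuracy of the $t$-approximation there is not settled by our results.

\appendix
\section{Supplementary material}
\subsection{Proofs of the one-step lemmas}\label{sm:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:S}]
For symmetric $G$,
\[
B\,\E[\hat HG\hat H]=\E[(a^\top Ga)aa^\top]+(B-1)HGH=\tr(HG)H+\mathcal C(G).
\]
The operator $\mathcal C$ defined by this identity is self-adjoint for the Frobenius inner product. Its quadratic form is $\Var(a^\top Ga)+(B-1)\tr(GHGH)$, which lies in $[0,C\|G\|_F^2]$. Thus
\[
\frac2{\kappa_2}=\max_G\frac{\tr(HG)^2+\tr(G\,\mathcal C(G))}{\tr(GHG)}.
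\]
The inequality $\tr(HG)^2\le d\tr(GHG)$ gives the upper bound $d+C$. The choice $G=I$ gives the lower bound $d+\omega/(3d)$.

A maximizer $S$ satisfies
\[
HS+SH=\gamma_2\,\E[\hat HS\hat H]=\kappa_2\tr(HS)H+\kappa_2\,\mathcal C(S).
\]
Since $M=I-\gamma\hat H$, the first equality gives the formula for $\E[MSM]$. Next, $\|HG+GH\|_F\ge\frac2K\|G\|_F$ for all $G$. If $\tr(HS)$ were zero, we would get $\|S\|_F\lesssim\|S\|_F/d$, which is impossible. So we can normalize $S$ by $\kappa_2\tr(HS)=2$. Then $H(S-I)+(S-I)H=\kappa_2\,\mathcal C(S)$, and
\[
\|S-I\|_F\lesssim d^{-1}\|S\|_F\le d^{-1}\big(\sqrt d+\|S-I\|_F\big).
\]
This proves $\|S-I\|_F\lesssim d^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Random error terms are understood in every fixed $L^q$. Put $Y=AA^\top-dI$. Its entries are $O(\sqrt d)$, by Assumption~\ref{ass}(ii) on the diagonal and by \eqref{eq:subg} and independence off it.

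(a) The rows of $A$ are tame and $\kappa\asymp w/d$, which gives the first three orders. Further,
\[
S^{1/2}\Delta^\circ S^{1/2}=\kappa w\,A^\top(\kappa_2AA^\top-2I)A+\big[M(S-I)M-(S-I)\big].
\]
The entries of $\kappa_2AA^\top-2I=\kappa_2Y+(\kappa_2d-2)I$ are $O(d^{-1/2})$. After expansion, each term in the bracket contains $S-I$ and at least one factor $M-I$. So $\Delta^\circ$ has order $wd^{-1/2}$. The estimates of the means follow from $\E W=\gamma S^{-1/2}HS^{-1/2}$ and
\[
\E\Delta^\circ=-\gamma\varepsilon\,S^{-1/2}\big(H(S-I)+(S-I)H\big)S^{-1/2}.
\]

(b) Let $Z=\Delta+\vartheta W$ and $Z_0=\kappa^2A^\top YA$. We have $\kappa d=2+O(d^{-3/4})$ and
\begin{equation}\label{eq:M2}
M^2-I=Z_0+\kappa(\kappa d-2)A^\top A .
\end{equation}
Since $|(S-I)a|=O(\|S-I\|_F)$, the bracket in part (a) has Frobenius norm $O(d^{-1})$. Conjugating $M^2-I$ by $S^{-1/2}$ also changes it by $O(d^{-1})$. Hence $Z-Z_0$ has bounded rank and Frobenius norm $O(d^{-3/4})$.

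The nonzero eigenvalues of $Z_0$ are those of $\kappa^2Y(dI+Y)=4Y/d+O(d^{-1})$. Therefore
\[
\E\big[(\tr Z)^2+2\tr Z^2\big]=\frac{16}{d^2}\,\E\big[(\tr Y)^2+2\tr Y^2\big]+O(d^{-5/4})=\frac{16B\omega}{d^2}+O(d^{-5/4}).
\]
Here we used $\E(\tr Y)^2=B\Var(|a|^2)$ and $\E\tr Y^2=B\Var(|a|^2)+B(B-1)\tr H^2$. The spherical mean of $(z^\top Zz)^2$ is $((\tr Z)^2+2\tr Z^2)/(d(d+2))$, and $\sigma^2=16B\omega/d^4$. This proves (b).

(c) Let $\delta=\theta^\top\Delta\theta\ge-1$. For all $s>0$,
\[
\big|(1+\delta)^s-1-s\delta-\tfrac{s(s-1)}2\delta^2\big|\le C(1+s)^3|\delta|^3(1+|\delta|)^s .
\]
This follows from Taylor's formula, except when $s<3$ and $\delta<-1/2$, where the left side is bounded. Since $\Delta$ has order $d^{-1/2}$, we have $\|\delta\|_6\lesssim d^{-3/2}$. By Cauchy--Schwarz it remains to bound $\E(1+|\delta|)^k$ for $k=\lceil2s\rceil$.

With $y=S^{-1/2}\theta$,
\[
\delta=-2\kappa(Ay)\cdot(ASy)+\kappa^2(Ay)^\top ASA^\top(Ay).
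\]
So \eqref{eq:subg} gives $\|\delta\|_q\le Cq/d$ for $1\le q\le d$, with $C$ independent of $q$. If $c_0$ is small, then
\[
\E(1+|\delta|)^k\le1+\sum_{q=1}^k\Big(\frac{ek}q\Big)^q\Big(\frac{Cq}d\Big)^q\le2 .
\]
This proves the expansion. As $|\E\delta|\lesssim(1+|\nu|)d^{-3}$ and $\E\delta^2\lesssim d^{-3}$, it implies $|\E|\tM\theta|^{2s}-1|\lesssim(1+s)(1+s+|\nu|)d^{-3}$. The right side is $O(1/d)$, and iteration gives \eqref{eq:crude}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $e(0)=e(1)=0$ and $e(l)=l/4$ for $l\ge2$. We first show that for tame vectors
\begin{equation}\label{eq:basic}
\big\|\E\big[(\beta_1'\cdot z)\cdots(\beta_i'\cdot z)\,\partial_{\beta_1}\cdots\partial_{\beta_l}p\big]\big\|_*\lesssim d^{\,e(i)+e(l)}\|p\|_*,
\end{equation}
where $\partial_\beta=\beta\cdot\nabla$. By (F2), the inner product of the polynomial on the left with $q$ equals $\E\langle\partial_{\beta_1'}\cdots\partial_{\beta_i'}q,\ \partial_{\beta_1}\cdots\partial_{\beta_l}p\rangle$. By Cauchy--Schwarz it suffices to prove
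\[
\E\|\partial_{\beta_1}\cdots\partial_{\beta_l}p\|_*^2\lesssim d^{2e(l)}\|p\|_*^2 .
\]
By (F1), the left side is $O(\|\Gamma\|\,\|p\|_*^2)$, where $\Gamma$ is the second moment matrix of $\beta_1\otimes\dots\otimes\beta_l$. For $l\le1$ we have $\|\Gamma\|\lesssim1$. For $l\ge2$, take an independent copy $(\tilde\beta_k)$ of the whole family. Then
\[
\|\Gamma\|^2\le\|\Gamma\|_F^2=\E\prod_{k=1}^l(\beta_k\cdot\tilde\beta_k)^2\lesssim d^{\,l}
\]
by H\"older's inequality, since $\beta_k\cdot\tilde\beta_k=O(\sqrt d)$ in every $L^q$. This proves \eqref{eq:basic}.

Now use the finite Taylor expansion
\begin{equation}\label{eq:tay}
p(Gz)=\sum_{l\ge0}\frac1{l!}\nabla^lp(z)\big[(G-I)z,\dots,(G-I)z\big].
\end{equation}
After multiplication by $(z^\top Zz)^j$ with $j\ge1$, the mean of the $l$-th term is $\vartheta^jd^{-j-l}$ times a bounded sum of expressions as in \eqref{eq:basic}, with $i=2j+l$. Its norm is therefore $O(\vartheta^jd^{-j/2-3l/4+e(l)}\|p\|_*)$. For $l\ge1$ the exponent of $d$ is at most $-j/2-3/4$. For $j=1$ and $l=0$, the term equals $(z^\top(\E Z)z)\,p$ and is bounded by (F1). Both estimates follow.
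\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
(a) By \eqref{eq:M2}, $M^2-I$ has order $d^{-1/2}$. So does $\tM-M=S^{1/2}(M-I)S^{-1/2}-(M-I)$. Hence $G^\top G-I$ and $GG^\top-I$ have order $d^{-1/2}$.

To bound their means, let $\mathcal T(J)=\E[MJM]-J$ for symmetric $J$. The first display in the proof of Lemma~\ref{lem:S} gives $\|\mathcal T(J)\|_F\lesssim\|J\|_F/d$. By that lemma, $\|\mathcal T(S)\|_F\lesssim|\varepsilon|d^{-1/2}\le d^{-5/4}$. The matrices $I$ and $S^{-1}$ are within $O(d^{-1/2})$ of $S$ in Frobenius norm, so $\mathcal T(I)$ and $\mathcal T(S^{-1})$ are $O(d^{-5/4})$ too. The means in question are
\[
\mathcal T(I),\qquad S^{-1/2}\mathcal T(S)S^{-1/2},\qquad S^{1/2}\mathcal T(S^{-1})S^{1/2},
\]
and all have Frobenius norm $O(d^{-5/4})$.

Since $P_G(|z|^2p)-|z|^2P_Gp=\E[z^\top(G^\top G-I)z\;p(Gz)]$, Lemma~\ref{lem:avg} gives the first estimate, both for $G$ and for $G^\top$. Taking adjoints in the estimate for $G^\top$ yields $\|\Lap P_Gh\|_*\lesssim d^{-5/4}\|h\|_*$ for harmonic $h$. Write $P_Gh-h-L_Gh=|z|^2q$. By (F2) and (F3),
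\[
\||z|^2q\|_*^2=\langle P_Gh,|z|^2q\rangle=\langle\Lap P_Gh,q\rangle\lesssim d^{-7/4}\|h\|_*\,\||z|^2q\|_* ,
\]
which is the second estimate.

(b) We have $\langle h,L_Gh\rangle=\langle h,P_Gh-h\rangle$. By \eqref{eq:basic}, the mean of the $l$-th term of \eqref{eq:tay} is an operator of norm $O(d^{-l+2e(l)})$. This is $O(d^{-1})$ for $l=1,2$ and $O(d^{-3/2})$ for $l\ge3$. The upper bound follows. Each term of $P_{\tM}-P_M$ contains a factor $\tM-M$, so this operator has norm $O(d^{-3/2})$. It is therefore enough to prove the lower bound for $G=M$.

Let $a'$ be an independent copy of $a$. By \eqref{eq:tay} and (F2),
\[
-\langle h,L_Mh\rangle=\gamma\,\E\|\partial_ah\|_*^2-\frac{\gamma\kappa}2\Big(\E\|\partial_a^2h\|_*^2+(B-1)\E\|\partial_a\partial_{a'}h\|_*^2\Big)+O(d^{-3/2})\|h\|_*^2 .
\]
Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. Then $\E\|\partial_ah\|_*^2=\sum_i\lambda_i\|\partial_ih\|_*^2$ and $\E\|\partial_a\partial_{a'}h\|_*^2\lesssim\|h\|_*^2$. Assumption~\ref{ass}(ii), applied to each coefficient of $\partial_a^2h$, gives
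\[
\E\|\partial_a^2h\|_*^2=\|g\|_*^2+O(\|h\|_*^2),\qquad g=\sum_i\lambda_i\partial_i^2h .
\]
As $h$ is harmonic, we may replace $\lambda_i$ in $g$ by $\lambda_i'=\lambda_i-K^{-1}\ge0$. Then
\[
\|g\|_*^2=\sum_i\lambda_i'\langle z_ig,\partial_ih\rangle\le\Big(\sum_i\lambda_i'\|z_ig\|_*^2\Big)^{1/2}\Big(\sum_i\lambda_i'\|\partial_ih\|_*^2\Big)^{1/2}.
\]
Since $\|z_ig\|_*^2=\|g\|_*^2+\|\partial_ig\|_*^2$, the first sum on the right is at most $(d-d/K+C)\|g\|_*^2\le d\|g\|_*^2$. Thus $\|g\|_*^2\le d\sum_i\lambda_i'\|\partial_ih\|_*^2$. With $\kappa d/2=1+O(d^{-3/4})$ we conclude that
\[
-\langle h,L_Mh\rangle\ge\frac\gamma K\sum_i\|\partial_ih\|_*^2-O(d^{-3/2})\|h\|_*^2 .
\]
Finally, $\sum_i\|\partial_ih\|_*^2=\langle h,z\cdot\nabla h\rangle\ge\|h\|_*^2$ when $h(0)=0$, and $\gamma\asymp1/d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
Let $P=P_M$ act on homogeneous polynomials of degree $8$. It is self-adjoint by (F2). For $h$ harmonic and homogeneous of degree $l\in\{0,2,4,6,8\}$, define
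\[
P'(|z|^{8-l}h)=|z|^{8-l}(h+L_Mh).
\]
By (F3) and Lemma~\ref{lem:gap}(b), $P'$ is self-adjoint, fixes $|z|^8$, and has spectrum in $[1-C/d,\,1-c/d]$ on the orthogonal complement of $|z|^8$. Moving the factors $|z|^2$ through $P$ one at a time, Lemma~\ref{lem:gap}(a) and (F2) show that $P-P'$ has norm $O(d^{-7/4})$.

By perturbation theory for symmetric matrices, $P$ has a simple top eigenvalue $\varrho$, whose unit eigenvector $\varphi$ is within $O(d^{-3/4})$ of $|z|^8/\||z|^8\|_*$. The other eigenvalues lie in $[0,1-c/(2d)]$. Choose $n_0=\lceil Cd\log d\rceil$ and let $x=S^{-1/2}z_0$. For $p$ homogeneous of degree $8$, (F1) and (F4) give
\[
\E\,p(\Pi_{n_0}x)=\varrho^{n_0}\varphi(x)\langle p,\varphi\rangle+O(d^{-3}\|p\|_*),\qquad
|\langle p,\varphi\rangle|\lesssim d^2|\bar p|+d^{-3/4}\|p\|_* .
\]
For $p=|z|^8$, the expectation is $O(1)$ by \eqref{eq:crude}, and $\langle p,\varphi\rangle\asymp d^2$. Hence $\varrho^{n_0}|\varphi(x)|\lesssim d^{-2}$, and for general $p$
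\[
|\E\,p(\Pi_{n_0}x)|\lesssim|\bar p|+d^{-11/4}\|p\|_* .
\]

Now write $r=\bar r|z|^4+|z|^2r_2+r_4$ with $r_2,r_4$ harmonic, and let $g=(r-\bar r|z|^4)^2$. Then $\|g\|_*\lesssim\|r\|_*^2$, and (F2)--(F4) give
\[
\bar g\lesssim d^{-2}\|r_2\|_*^2+d^{-4}\|r_4\|_*^2\lesssim d^{-3}\|r\|_*^2 .
\]
Take $p=g\circ S^{1/2}$, so that $p(\Pi_{n_0}x)=g(z_{n_0})$. By (F1), $\|p-g\|_*\lesssim d^{-1/2}\|r\|_*^2$. Hence $|\bar p|\lesssim d^{-5/2}\|r\|_*^2$ by (F4), and the lemma follows.
\end{proof}

\subsection{Relaxation time}\label{sm:mix}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Put $n_*=d^3/(w\nu)$, and note that $n_*\gtrsim d/w$. Let $p=2$ if $\nu\ge4$, and $p=\nu_0/2$ otherwise. In the second case $w\asymp1$. We have
\begin{equation}\label{eq:contr}
\E|\Pi_nx|^p\lesssim e^{-cn/n_*}|x|^p .
\end{equation}
For $\nu\ge4$ this follows from \eqref{eq:drift}, because $\gamma\varepsilon\asymp1/n_*$. For $\nu<4$ it follows from Proposition~\ref{prop:mom}, with \eqref{eq:crude} for the first $n_0$ steps.

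The $p$-th moment of $\varpi$ is $O(d^3)$. The same holds for $\pi$. Indeed, given the features, the series \eqref{eq:series} has second moment $\sum_k\kappa\|M_1\cdots M_{k-1}A_k^\top\|_F^2$. By Jensen's inequality, subadditivity of the power $p/2$ and \eqref{eq:contr}, its $p$-th moment is $O(n_*w^{p/2})=O(d^3)$.

We now condition on all features, as is also done in \cite{LiWu}. Given $X_0=x$, the vector $X_n$ is then Gaussian, with mean $\Pi_nx$ and a covariance $\Sigma$ that does not depend on $x$. We bound $\Sigma$ from below using the last $\ell=\lceil Cd/w\rceil$ steps, where $n\ge\ell$. Number these steps backwards as $A_1',\dots,A_\ell'$. For a unit vector $y$, set $y_1=y$ and $y_{k+1}=(I-\kappa A_k'^\top A_k')y_k$. Then
\[
y^\top\Sigma y\ge\kappa\sum_{k\le\ell}|A_k'y_k|^2 .
\]
Since $y-y_k=\kappa\sum_{j<k}A_j'^\top A_j'y_j$, the triangle and Cauchy--Schwarz inequalities give
\[
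\Big(\sum_{k\le\ell}|A_k'y|^2\Big)^{1/2}\le\Big(1+\kappa\sum_{k\le\ell}\|A_k'\|_F^2\Big)\Big(\sum_{k\le\ell}|A_k'y_k|^2\Big)^{1/2}.
\]

We have $\kappa\ell\asymp1$. By Markov's inequality, $\kappa\sum_k\|A_k'\|_F^2\le d^2$ with probability $1-O(1/d)$. We also use the following consequence of \cite[Theorem~5.39]{Vershynin}: the empirical second moment matrix of at least $Cd$ independent sub-Gaussian vectors with second moment matrix $I$ is at least $I/2$, with probability at least $1-2e^{-d}$. Here $C$ depends only on the sub-Gaussian constant. Applied to $H^{-1/2}a$, it gives $\sum_k|A_k'y|^2\ge c\ell$ for all unit vectors $y$. Altogether, $\Sigma\succeq cd^{-4}I$ with probability $1-O(1/d)$.

Two Gaussians with covariance $\Sigma$ whose means differ by $y$ are at total variation distance $O(|\Sigma^{-1/2}y|)$. Take $X\sim\varpi$ and $X'\sim\pi$, independent of the features. By Markov's inequality and \eqref{eq:contr},
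\[
\|\varpi\Pk^n-\pi\|_\TV\lesssim\frac1d+\mathbb P\big(|\Pi_n(X-X')|>d^{-3}\big)\lesssim\frac1d+d^9e^{-cn/n_*}.
\]
The choice $n_1=\lceil Cn_*\log d\rceil\ge\ell$ proves the lemma.
\end{proof}

\end{document}
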